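# Paging with Multiple Caches and Extra Memory: Competitive Ratios from Ruzsa–Szemerédi Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Multiple Cache Paging (MCP) problem of Vaze and Moharir, $m$ requests arrive in every time-slot and must be matched one-to-one to $m$ caches. For a single cache, any constant factor of extra memory makes the competitive ratio constant. We ask what extra memory achieves for a bank of caches. A deterministic online algorithm with caches of size $ck$ is compared with the offline optimum with caches of size $k$, for fixed $m\ge2$ and $c$, as $k$ grows.

The optimal ratio is bounded if and only if $c>m$, and it is at least $k^{\Omega(1/\log\log k)}$ for every $c<m$. Our main result is that, as $c$ decreases to $1$, the exponent of the ratio in $k$ converges to the exponent of the maximum number of linear-size induced matchings in an $m$-uniform Ruzsa–Szemerédi hypergraph. We do not compute this exponent, but show that it lies between $m/2-1$ and $m-1$. The ratio is also polynomially large for any fixed $c$, once $m$ exceeds a polynomial in $c$.

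## I. Introduction

A content delivery network places several small servers near its users, and each server has limited storage and limited service capacity. The MCP problem [1] models both limits. Every cache serves exactly one request of the current batch, and a fault occurs if it does not store the content assigned to it. An algorithm must therefore keep the right contents, and also keep contents that are requested together in different caches.

Vaze and Moharir found the adversarial version of this problem too pessimistic and turned to stochastic arrivals. In classical paging there is another standard remedy, which is to give the online algorithm more memory. With $c>1$ times the memory, the Least Recently Used (LRU) policy is $c/(c-1)$-competitive, whatever the cache size [2].

The remedy carries over to MCP when $c>m$. Each online cache can then hold the entire offline bank, and the matching no longer matters. This paper studies the range $1<c<m$, where contents can be replicated generously but not everywhere. In this range the ratio is tied to a classical extremal question: into how many induced matchings of linear size can a graph or hypergraph be decomposed?

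### A. Contributions

Let $\rho_m(k,c)$ be the optimal deterministic competitive ratio with memory factor $c$. Throughout, $m\ge 2$ and $c\ge1$ are fixed and $k\to\infty$.

1. **Lower bound below full replication.** The ratio is bounded exactly when $c>m$. For every $c<m$ it is at least $k^{\Omega(1/\log\log k)}$, which exceeds every power of $\log k$ (Theorems 1 and 2).

2. **A policy for partial replication.** We give a policy whose ratio is bounded by an ordered Ruzsa–Szemerédi number (Theorem 3). Its ratio is $O(k^{m-s})$ if $c>s$, for $s=1,\dots,m$. It is $o(k)$ if $c>(m+1)/2$, or if $m=2$ and $c>1$.

3. **A converse.** Every Ruzsa–Szemerédi hypergraph with linear-size matchings yields a hard MCP instance for some $c>1$ (Theorem 4). Consequently, as $c\downarrow1$, the exponent of $\rho_m(k,c)$ tends to the $m$-uniform Ruzsa–Szemerédi exponent (Corollary 1).

4. **Polynomial lower bounds.** For $m\ge3$ and $\gamma>0$, the ratio is at least $k^{m/2-1-\gamma}$ if $c$ is close enough to $1$. For arbitrary $c$, it is $k^{\Omega(1)}$ if $m\ge(2c)^A$, where $A$ is an absolute constant (Theorem 5).

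### B. Related Work

*1) Paging with a choice.* The closest problem is paging in which a request is a set of $\ell$ pages, any one of which suffices [3], [4], [5]. With equal memory, its deterministic ratio lies between $\binom{k+\ell}{\ell}-1$ and $k$ times that number. Feuerstein [3] also considers an online cache of size $k\ell$. Chrobak et al. [6] study requests that can be served only from specified slots. We borrow two ideas from these works: maintaining a placement consistent with a whole phase, and averaging over many offline strategies, which goes back to [7]. We know of no published bounds for MCP with $1<c<m$.

*2) Ruzsa–Szemerédi graphs.* These graphs were introduced in [8]. Nearly complete ones exist if the matchings may have size $n^{1-o(1)}$ [9]. For matchings of linear size, the best published construction we know has $n^{\Omega(1/\log\log n)}$ matchings [10]. Behnezhad and Ghafari [11] introduced the ordered variant in order to charge expensive recomputations in dynamic matching, and our analysis of Theorem 3 follows that pattern. Pratt [12] showed that the two variants have the same exponent, and Lemma 4 is his argument applied to hypergraphs. These graphs also appear in lossy kernelization of vertex cover [13] and in the design of coded caching schemes [14]. Neither work concerns competitive ratios.

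*3) Tools.* The instance in Theorem 2 is a hypergraph version of the Borsuk graph. Almost $m$-partite hypergraphs without large independent sets are also central to [15], and the use of nearly orthogonal directions parallels [10]. Theorem 4 uses short probabilistically checkable proofs (PCPs) of proximity [16], [17] and the conflict graph of [18]. Theorem 5 uses Behrend's sphere argument [19] and a standard hypergraph product.

### C. Modeling Details

As in [1], requests are never delayed or dropped, and a batch may contain a content more than once. We consider only deterministic online algorithms and do not restrict their running time. The upper bounds hold for catalogs of any size, and the lower bounds use $O(k)$ contents.

## II. System Model

A *batch* is a tuple $(v_1,\dots,v_m)$ of contents. A *placement of size $k$* is a tuple $X=(X_1,\dots,X_m)$ of sets of at most $k$ contents. It *serves* the batch if $v_i\in X_{\pi(i)}$ for all $i$, for some permutation $\pi$. In every slot an algorithm matches the batch to its caches. A cache that lacks its assigned content fetches it, ejecting another content if necessary, and this counts as one fault.

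Let $\mathsf F_{\rm OPT}$ be the least possible number of faults on a given input with caches of size $k$. Then $\rho_m(k,c)$ is the infimum of those $\rho$ for which some online algorithm with caches of size $\lfloor ck\rfloor$ satisfies
$$\mathsf F_{\rm ALG}\le\rho\,\mathsf F_{\rm OPT}+B$$
on all inputs, with $B$ independent of the input. Implied constants may depend on all fixed parameters. We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$.

When designing algorithms, online or offline, we may load contents at any time at unit cost. To see this, let a real bank copy the matchings of such a virtual bank. On a fault, a full real cache ejects a content that its virtual counterpart does not hold. Consider the number of virtual entries missing from the corresponding real caches. It drops by one with each real fault and rises by at most one with each virtual load. Hence there are no more faults than loads.

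**Remark 1.** Theorem 2 of [1] asserts an unbounded ratio at $c=1$, already for $m=2$ and $k=4$. Its proof treats algorithms that follow two particular matching and ejection rules, and the conclusion does not extend to all algorithms. Indeed, a run of batches served by one placement contains at most $(mk)^m$ distinct batches. Recomputing a placement for the current maximal run at each new batch therefore gives a finite ratio. We do not use that theorem. Here, "unbounded" always refers to growth with $k$.

## III. Preliminaries

We first record the easy range.

**Theorem 1.** *If $c>m$, then LRU with a fixed matching has competitive ratio at most $2mc/(c-m)$.*

**Proof.** Split the input greedily into maximal runs of batches with at most $\lfloor ck\rfloor$ distinct contents. Each LRU cache faults at most $ck$ times per run. A run together with the next batch contains more than $ck$ distinct contents, so OPT faults more than $(c-m)k$ times in that window. Every slot lies in at most two windows. ∎

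By Hall's theorem, $X$ fails to serve a batch if and only if there is an *obstruction*. This is a pair $I,J\subseteq[m]$ such that
$$|I|+|J|=m+1,\qquad v_i\notin X_j\quad\text{for all } i\in I,\ j\in J.$$
Both sets are necessarily nonempty.

**Definition 1.** An *ordered $q$-system* of density $\delta$ on $n$ points is a sequence $(V_1,M_1),\dots,(V_t,M_t)$ with two properties:

- $V_i$ is a set of points, and $M_i$ is a family of at least $\delta n$ pairwise disjoint $q$-element subsets of $V_i$, called edges.
- No edge of $M_i$ is contained in $V_j$ for $j>i$.

It is a *$q$-system* if the second property holds for all $j\ne i$. The largest possible lengths $t$ are denoted $\mathrm{ORS}_q(n,\delta)$ and $\mathrm{RS}_q(n,\delta)$, respectively.

A $q$-system is thus a $q$-uniform hypergraph decomposed into induced matchings. For $q=2$ these are the usual Ruzsa–Szemerédi graphs and their ordered variant. No edge occurs twice, so
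$$\mathrm{RS}_q(n,\delta)\le\mathrm{ORS}_q(n,\delta)\le \min\{n^q,\ n^{q-1}/\delta\}.\tag{1}$$
The *Ruzsa–Szemerédi exponent* is
$$a_q=\sup_{0<\delta<1/q}\ \limsup_{n\to\infty}\frac{\log \mathrm{RS}_q(n,\delta)}{\log n}.$$

We use four published results.

**Fact 1** [10]. There are $\delta_0,\gamma_0>0$ such that $\mathrm{RS}_2(n,\delta_0)\ge n^{\gamma_0/\log\log n}$ for all large $n$.

**Fact 2** [11, Theorem 2]. For each fixed $\delta>0$, $\mathrm{ORS}_2(n,\delta)=o(n)$.

**Fact 3** [20]. Let $A$ be a closed subset of a unit cube of any dimension, with positive volume. The points of the cube at Euclidean distance more than $r$ from $A$ have volume at most $e^{-r^2/4}/\mathrm{vol}(A)$. (This is the Gaussian inequality, transferred to the cube by the normal distribution function, which is 1-Lipschitz.)

**Fact 4** [16], [17]. For each $\xi>0$ there are $q_0,\kappa,C>0$ with the following property. For every Boolean circuit with $N\ge2$ inputs and size at most $s$, where $s\ge N$, there is a list of at most $Cs(\log s)^C$ constraints on the inputs and on auxiliary Boolean variables such that:

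- Each constraint reads at most $q_0$ variables.
- Every accepted input extends to an assignment that satisfies all the constraints.
- If an assignment violates less than a $\kappa$ fraction of the constraints, then its input part is within Hamming distance $\xi N$ of an accepted input.

## IV. Lower Bound on the Competitive Ratio below Full Replication

All our lower bounds use the following averaging argument.

**Lemma 1.** *Let $X$ be a random placement of size $k$, and let $p>0$. Suppose that for every set $\mathcal C$ of at most $ck$ contents there is a batch that has no content in $\mathcal C$ and is served by $X$ with probability at least $1-p$. Then $\rho_m(k,c)\ge1/(2mp)$.*

**Proof.** In each of $T$ slots, present the batch that corresponds to the current contents of the first online cache. That cache faults in every slot. The algorithm is deterministic, so the input does not depend on $X$.

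An offline strategy loads $X$ at the start. Whenever $X$ does not serve the batch, it makes at most $m$ loads to serve it and at most $m$ more to restore $X$. Its expected cost is at most $mk+2mpT$. Let $T\to\infty$. ∎

**Theorem 2.** *Let $m\ge2$.*

1. *If $1\le c<m$, there is $\gamma>0$ such that $\rho_m(k,c)\ge k^{\gamma/\log\log k}$ for all large $k$.*
2. *If $c\ge m$, then $\liminf_k\rho_m(k,c)\ge \dfrac{c}{2m^2(c-m)}$, where the right side is $\infty$ for $c=m$.*

**Proof.** Fix $b>c$ and $\eta>0$, and put
$$\alpha=1-\frac cb,\qquad \beta=\frac1m+2m\eta,\qquad L=1+2\sqrt{\ln(2m/\alpha)},\qquad d=\Big\lfloor\frac{\ln k}{2m\ln\ln k}\Big\rfloor .$$

*The catalog.* Divide $[-\frac12,\frac12]^{md}$ into $N=d^{md}\le\sqrt k$ closed cells of side $1/d$. For large $k$, every point of a cell is within distance $1$ of its center. The contents are the pairs $(z,i)$, where $z$ is a center and $i\in[g]$, with $g=\lceil bk/N\rceil$.

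Index the caches by $\mathbb Z_m$, and write a point of the cube as $x=(x^j)_{j\in\mathbb Z_m}$ with $x^j\in\mathbb R^d$. Let $\sigma$ be the cyclic shift $(\sigma x)^j=x^{j-1}$.

*The batch.* Let $|\mathcal C|\le ck$, and let $A$ be the union of the cells that have a content outside $\mathcal C$. At most $ck/g\le cN/b$ cells are excluded, so $\mathrm{vol}(A)\ge\alpha$. By Fact 3, the points at distance more than $L-1$ from $A$ have volume at most $1/(2m)$.

Since $\sigma$ preserves volume, some $x$ has all of its $m$ shifts within distance $L-1$ of $A$. We can therefore choose contents $(z_\ell,i_\ell)\notin\mathcal C$ with
$$\|z_\ell-\sigma^\ell x\|\le L\qquad(\ell\in\mathbb Z_m).$$
They form the batch.

*The placement.* Choose $u$ uniformly from $\{\pm d^{-1/2}\}^d$, and define the scores $s_j(y)=\langle y^j,u\rangle$. Independently, choose a uniformly random set $Q\subseteq[g]$ of size $g'=\min\{g,\lfloor k/(\beta N)\rfloor\}$. Let
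$$X_j=\{(z,i):\ i\in Q,\ \ s_j(z)\ge\max_h s_h(z)-\eta\}.$$

To bound $|X_j|$, fix $u$ and take a uniformly random center $z$. Its $m$ scores are i.i.d. Their law does not depend on $u$, by the symmetry of the grid, and it tends to $\mathcal N(0,1/12)$ by the Lindeberg central limit theorem. The density of $\mathcal N(0,1/6)$ is less than $1$. So for large $d$, two given scores are within $\eta$ of each other with probability at most $2\eta$.

If $s_j(z)\ge\max_h s_h(z)-\eta$, then $s_j(z)$ is the unique maximum or is within $\eta$ of another score. This has probability at most $\beta$. Hence $|X_j|\le\beta Ng'\le k$.

*The failure probability.* By Hoeffding's inequality, except with probability $2m^2e^{-\eta^2d/(8L^2)}$, we have
$$|s_j(z_\ell)-s_j(\sigma^\ell x)|\le\eta/2\qquad\text{for all }j,\ell.$$
Suppose this holds and every $i_\ell$ lies in $Q$. If $j^*$ maximizes $s_j(x)$, then $j^*+\ell$ maximizes $s_j(\sigma^\ell x)$. Thus $(z_\ell,i_\ell)\in X_{j^*+\ell}$ for each $\ell$, and the batch is served. Lemma 1 applies with
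$$p=2m^2e^{-\eta^2d/(8L^2)}+m(1-g'/g).$$

If $c<m$, choose $b$ and $\eta$ with $\beta b<1$. Then $g'=g$ for large $k$, and the ratio is $e^{\Omega(d)}$. This proves part 1.

If $c\ge m$, then $g'/g\to1/(\beta b)$, so $p\to m(1-1/(\beta b))$. Letting $b\downarrow c$ and $\eta\downarrow0$ proves part 2. ∎

*Discussion:* Above the threshold, uncoordinated LRU is asymptotically optimal up to a factor that depends only on $m$. Below it, no deterministic policy has even a polylogarithmic ratio. For example, two online caches of size $2.01k$ achieve a constant ratio, while two of size $1.99k$ have ratio $k^{\Omega(1/\log\log k)}$.

## V. A Policy for Partial Replication

The policy, called Plan and Patch (PAP), maintains a placement $X$ that serves all recent batches. It stores an enlarged version $\widehat X$, obtained by one of the following rules. Each rule has a memory factor $\lambda$ and an arity $q$.

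- **Cyclic rule**, for $s\in[m]$. Let $\widehat X_j=X_j\cup\dots\cup X_{j+s-1}$, with indices modulo $m$. Here $(\lambda,q)=(s,\ m+1-s)$.
- **Duplicate rule.** Let $\widehat X_j$ consist of $X_j$ and all contents that appear in at least two caches of $X$. Here $(\lambda,q)=((m+1)/2,\ 2)$.

The remaining memory holds a reserve $Z$, which is copied to every cache. For $c>\lambda$, put
$$\varepsilon=\min\Big\{1,\frac{c-\lambda}{\lambda+1}\Big\},\qquad k'=\lfloor(1+\varepsilon)k\rfloor,\qquad h=\lfloor\varepsilon k/m\rfloor .$$

> **PLAN AND PATCH.** The first batch starts a phase. On each batch:
>
> 1. If no placement of size $k'$ serves this batch and all earlier batches of the phase, start a new phase with this batch.
> 2. If a phase has just started, or the current round has had $h$ patches, start a new round. Choose a placement $X$ of size $k'$ that serves all batches of the phase, including this one, and set $Z=\emptyset$.
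> 3. If $(\widehat X_j\cup Z)_j$ does not serve the batch, add the contents of the batch to $Z$. This is a *patch*.
> 4. Serve the batch from $(\widehat X_j\cup Z)_j$.

**Theorem 3.** *For each of these rules and each $c>\lambda$, there is $\delta>0$ such that, for large $k$, PAP uses caches of size at most $ck$ and has competitive ratio*
$$O\big(\mathrm{ORS}_q(2m^2k,\delta)\big).$$
*In particular:*

1. *$\rho_m(k,c)=O(k^{m-s})$ if $s\in[m]$ and $c>s$.*
2. *$\rho_m(k,c)=o(k)$ if $c>(m+1)/2$, or if $m=2$ and $c>1$.*

This explains the form of the bound in Theorem 2. In the ranges of part 2, the ratio is bounded by an ordered Ruzsa–Szemerédi number of *graphs*. A lower bound of $k^{\omega(1/\log\log k)}$ at any such $c$ would therefore produce ordered graphs denser than those of Fact 1.

## VI. From Hypergraphs to Hard Instances

Theorem 3 leaves open whether induced matchings are only an artifact of the analysis. The next theorem shows that they limit every algorithm.

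**Theorem 4.** *For $m\ge2$, $\delta>0$ and an integer $r>m$, there are $c_0>1$ and $C$ such that*
$$\rho_m(k,c)\ \ge\ \frac{\mathrm{ORS}_m(n,\delta)^{\,r-1}}{2mr}$$
*whenever $n\ge2$, $1\le c\le c_0$ and $k\ge Cn^r(\log n)^C$.*

The idea is to let the $i$-th offline strategy omit $V_i$ from a cache. A request for an edge of $M_i$ then hurts only that strategy. An online cache that omits most of $V_i$ also misses such an edge, because $M_i$ is too large for its spare memory to cover.

The difficulty is that the online cache may omit a set unlike every $V_i$. We prevent this by making it store a PCP of proximity. If the stored proof is defective, the adversary has a batch that costs the offline strategies nothing.

**Corollary 1.** *For every $m\ge2$,*
$$\lim_{c\downarrow1}\ \limsup_{k\to\infty}\frac{\log\rho_m(k,c)}{\log k}=a_m .$$

Thus PAP has the optimal exponent in the limit of small extra memory. For two caches, the ratio is $k^{o(1)}$ for every $c>1$ if and only if $\mathrm{RS}_2(n,\delta)\le n^{o(1)}$ for every $\delta>0$.

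## VII. Three or More Caches

**Theorem 5.**

1. *For $m\ge3$ and $\gamma>0$ there is $c_0>1$ such that $\rho_m(k,c)\ge k^{m/2-1-\gamma}$ for $1\le c\le c_0$ and all large $k$.*
2. *There is an absolute constant $A$ such that, if $c\ge1$ and $m\ge(2c)^A$, then $\rho_m(k,c)\ge k^{1/(A\log(2c))}$ for all large $k$.*

With a small constant factor of extra memory and $m\ge3$, the ratio is therefore $k^{\Theta(m)}$. For $m\ge5$ there are at least three regimes. The ratio is superlinear for $c$ near $1$. It is sublinear but superpolylogarithmic for $(m+1)/2<c<m$, and it is constant for $c>m$.

## VIII. Proofs

### A. Proof of Theorem 3

**Lemma 2.** *Under either rule, if $X$ has size $k'$, then $|\widehat X_j|\le\lambda k'$ for all $j$. If a batch has an obstruction $(I,J)$ for $\widehat X$, then it has an obstruction $(I',J')$ for $X$ with $I'\subseteq I$ and $|I'|\le q$.*

**Proof.** For the cyclic rule the size bound is clear. Let $J'=J+\{0,\dots,s-1\}$ modulo $m$. No content requested in $I$ lies in $X_j$ for $j\in J'$, and $|J'|\ge\max\{s,|J|\}$. Take any $I'\subseteq I$ of size $m+1-|J'|$.

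For the duplicate rule, each content of $\widehat X_j\setminus X_j$ occupies at least two of the $(m-1)k'$ slots in the other caches. This gives the size bound.

Since $J\neq\emptyset$, every content requested in $I$ has at most one copy in $X$, and that copy lies outside $J$. If some $v_i$ with $i\in I$ has no copy, take $(\{i\},[m])$. Otherwise, since $|I|>m-|J|$, two requests $i,i'\in I$ have their only copies in the same cache $j$. Take $(\{i,i'\},[m]\setminus\{j\})$. ∎

Assume that $k\ge m/\varepsilon$, so that $h\ge\varepsilon k/(2m)$. Put $n=2m^2k$ and $\delta=\varepsilon/(2^{m+2}m^3)$.

**Lemma 3.** *A phase has at most $2^m\,\mathrm{ORS}_q(n,\delta)+1$ rounds.*

**Proof.** Let $U$ be the set of contents requested in the phase. One placement of size $k'$ serves the whole phase, so $|U|\le2mk$.

Just before a patch, the batch has an obstruction $(I,J)$ for $(\widehat X_j\cup Z)_j$. It is also an obstruction for $\widehat X$, and the contents requested in $I$ are outside $Z$. Lemma 2 gives an obstruction $(I',J')$ for $X$. Record $J'$ and the set $e=\{v_i:i\in I'\}$. The patch puts $e$ into $Z$, so the sets $e$ recorded in one round are pairwise disjoint.

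Every round but the last has $h$ patches. Label such a round with a set $J'$ that it records at least $h/2^m\ge\delta n$ times. It suffices to bound the number of rounds with a given label $J'$.

Number these rounds chronologically. For the $i$-th, let $X^i$ be its placement and $M_i$ the family of sets $e$ recorded with $J'$. Put
$$V_i=U\setminus\bigcup_{j\in J'}X^i_j .$$
Each $e\in M_i$ is contained in $V_i$. For $i'>i$, the placement $X^{i'}$ serves the batch that produced $e$. So $(I',J')$ is not an obstruction for $X^{i'}$, which means that $e\not\subseteq V_{i'}$.

It remains to make the edges uniform. List each $e$ as $w_1,\dots,w_q$, with repetitions if needed, and replace it by $\{(w_1,1),\dots,(w_q,q)\}$. Replace $V_i$ by $V_i\times[q]$, and pad $U\times[q]$ to $n$ points. The result is an ordered $q$-system of density $\delta$. ∎

**Proof of Theorem 3.** Each cache holds at most $\lambda k'+mh\le ck$ contents. Its contents only grow during a round, so a round costs at most $mck$ loads.

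Suppose OPT makes $f$ faults during a completed phase and the following batch. Its contents at the start of this window, together with those it fetches, form a placement of size $k+f$ that serves the whole window. Hence $k+f\ge k'+1$, and $f>\varepsilon k$. Each slot lies in at most two windows, so $P$ phases cost OPT at least $(P-1)\varepsilon k/2$.

By Lemma 3, the competitive ratio is at most
$$\frac{2mc}{\varepsilon}\big(2^m\,\mathrm{ORS}_q(n,\delta)+1\big).$$
Parts 1 and 2 follow from (1) and Fact 2. ∎

### B. Proof of Theorem 4 and Corollary 1

**Lemma 4** (after [12]). *An ordered $q$-system of length $t\ge1$ and density $\delta$ on $n$ points yields a $q$-system of length $t'\ge t^{r-1}/r$ and density $\delta^r$ on $N=n^r$ points. If $r>q$, a circuit of size $O(N)$ accepts exactly the indicator vectors of the $t'$ point sets of the new system.*

**Proof.** Among the tuples $\mathbf i\in[t]^r$, keep those with the most frequent coordinate sum. There are at least $t^r/(rt)$ of them. Put $V_{\mathbf i}=V_{i_1}\times\dots\times V_{i_r}$.

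Order the points of each edge arbitrarily. For every choice of edges $e^\ell\in M_{i_\ell}$, $\ell\in[r]$, put the edge $\{(e^1_j,\dots,e^r_j):j\in[q]\}$ into $M_{\mathbf i}$. These edges are pairwise disjoint, and there are at least $(\delta n)^r$ of them. If one of them lies in $V_{\mathbf i'}$, then $i'_\ell\le i_\ell$ for all $\ell$. The sums are equal, so $\mathbf i'=\mathbf i$.

The sets $V_1,\dots,V_t$ are distinct and nonempty. The circuit computes the $r$ projections of its input set and checks that the input is their product, using $O(N)$ gates. It then compares each projection with $V_1,\dots,V_t$, computes the matching indices in binary, and checks their sum. This takes $O(nt+t\log t)$ gates, which is $O(N)$ because $t\le n^q$ and $r>q$. ∎

A *cover* of a hypergraph is a set of points that meets every edge.

**Lemma 5.** *For $q\ge2$, $\delta>0$ and $r>q$ there are $\tau,C>0$ such that the following holds. Let $n\ge2$ and $t=\mathrm{ORS}_q(n,\delta)\ge1$. There is a hypergraph with nonempty edges of size at most $q$, on a set $W$ with $|W|\le Cn^r(\log n)^C$, and there are sets $H_1,\dots,H_{t'}\subseteq W$ with $t'\ge t^{r-1}/r$, such that:*

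- *(a) all $H_i$ have the same size $k_0\ge\tau|W|$;*
- *(b) each edge is disjoint from at most one $H_i$;*
- *(c) every cover has more than $k_0+\tau|W|$ points.*

**Proof.** Take the system $(V_i,M_i)_{i\le t'}$ and the circuit from Lemma 4, and apply Fact 4 with $\xi=\delta^r/3$. By repeating the whole list of constraints, we may assume that its length $R$ satisfies $N\le R\le N(\log N)^{O(1)}$.

For each input variable, add $\lceil R/N\rceil$ *trivial* constraints, which read only that variable and accept both values. The total number $g$ of constraints is at most $3R$.

Let $W$ consist of all pairs formed by a constraint and a satisfying assignment of its variables. Then $|W|\le3\cdot2^{q_0}R$. For each $i$, fix an assignment that extends the indicator of $V_i$ and satisfies all constraints. Let $S_i\subseteq W$ consist of the $g$ pairs that agree with it, and put $H_i=W\setminus S_i$. Each trivial constraint contributes one point to $H_i$, so $k_0=|W|-g\ge R$.

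There are two kinds of edges.

- Any two points that disagree on a variable form an edge. It lies in no $S_i$.
- For each $i$ and $e\in M_i$, choose one trivial constraint on each $v\in e$, in every possible way. These constraints, each paired with the value $1$, form an edge. It lies in $S_j$ only if $e\subseteq V_j$, that is, only if $j=i$.

This proves (b).

Put $\theta=\min\{\kappa/2,\xi\}$. We claim that every $D\subseteq W$ with $|D|\ge g-\theta R$ contains an edge. Suppose that $D$ contains no edge of the first kind. Then it has at most one point per constraint, so at most $\theta R$ constraints are unrepresented in $D$. Moreover, all points of $D$ agree with some full assignment.

That assignment violates at most $\theta R<\kappa R$ of the original constraints. Its input part therefore differs from the indicator of some $V_i$ in at most $\xi N$ variables. In addition, at most $\theta N\le\xi N$ input variables have no trivial constraint represented in $D$.

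Since $M_i$ has at least $3\xi N$ disjoint edges, some $e\in M_i$ avoids both exceptional sets of variables. For each $v\in e$, the set $D$ contains a trivial constraint on $v$ with the value $1$. These points form an edge of the second kind, proving the claim.

The complement of a cover contains no edge, so a cover has more than $k_0+\theta R$ points. Now (a) and (c) hold with $\tau=\theta/(3\cdot2^{q_0})$. ∎

**Proof of Theorem 4.** We may assume that $\mathrm{ORS}_m(n,\delta)\ge1$. Apply Lemma 5 with $q=m$, and write $S_i=W\setminus H_i$ and $g=|W|-k_0$. Since $W$ is a cover, $g>\tau|W|$.

Let $c_0=1+\tau/(2m)$. Suppose that $k\ge m|W|$, and put $b=\lfloor k/(m|W|)\rfloor$. Then $bm|W|\le k\le2bm|W|$.

Take a catalog $U$ of $k+bg$ contents that includes $[m]\times W\times[b]$, and call the other contents fillers. Define placements of size $k$ by
$$X^i_j=U\setminus(\{j\}\times S_i\times[b]),\qquad i\in[t'].$$
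Every content is absent from at most one cache of $X^i$, so an obstruction must have $|J|=1$ and $|I|=m$. Thus $X^i$ serves every batch from $U$ that is not contained in one of the sets $\{j\}\times S_i\times[b]$.

Let $|\mathcal C|\le c_0k$ and $D=U\setminus\mathcal C$. Then
$$|D|\ge bg-\frac{\tau k}{2m}\ge b\,(g-\tau|W|)>0 .$$
If $D$ contains a filler, or two contents with different first coordinates, form a batch from them, repeating contents as needed. Every $X^i$ serves it.

Otherwise, the projection of $D$ to $W$ has at least $g-\tau|W|$ points, so by (c) it contains an edge. Form a batch from one content of $D$ above each point of that edge, again with repetitions. By (b), at most one $X^i$ fails to serve it.

Lemma 1, with $i$ uniform and $p=1/t'$, gives $\rho_m(k,c)\ge t'/(2m)$ for all $c\le c_0$. ∎

**Proof of Corollary 1.** By Lemma 4 with $r\to\infty$, replacing $\mathrm{RS}$ by $\mathrm{ORS}$ does not change $a_m$. The inner limit superior is nonincreasing in $c$. By Theorem 3 with $s=1$, it is at most $a_m$ for every $c>1$.

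Conversely, apply Theorem 4 with $k=\lceil Cn^r(\log n)^C\rceil$. For $c\le c_0$, the inner limit superior is at least
$$\Big(1-\frac1r\Big)\limsup_{n\to\infty}\frac{\log\mathrm{ORS}_m(n,\delta)}{\log n}.$$
Take the supremum over $r$ and $\delta$. ∎

### C. Proof of Theorem 5

We need a supply of hypergraphs. The following construction suffices, and we do not claim that its exponent is optimal.

**Lemma 6.** *For each $m\ge3$ there is $\delta>0$ such that, for all large $d$, there is an $m$-system of density $\delta$ on $n_d=2^{(2+o(1))d^2}$ points with length at least $n_d^{\,m/2-1-o(1)}$.*

**Proof.** Let $B=2^d$. Consider the tuples $x=(x_0,\dots,x_{m-1})$ of vectors in $\mathbb Z^d$ in which $x_0=x_1=0$ and all other entries lie in $(m-1)\cdot[B]$. Keep those with the most frequent value of $\sum_\ell\|x_\ell\|^2$, and call them *words*. The words will index the system. Their number is at least
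$$\frac{B^{d(m-2)}}{m^3dB^2}=2^{(m-2)d^2-O(d)}.$$

*Lines.* A *line* is a map $f(\ell)=w+\ell w'$ with $w,w'\in\mathbb Z^d$. Its *height* is the largest absolute value of an entry of $w$ or $w'$. Let $\mathcal L_0$ and $\mathcal L$ be the sets of lines of height at most $dB$ and $(d+m^2)B$, respectively. Then
$$|\mathcal L|/|\mathcal L_0|\le(1+m^2/d)^{2d}\le e^{2m^2}.$$

For $0\le\ell<m$, write $\ell^+=(\ell+1)\bmod m$. For a word $x$, let $g_{x,\ell}$ be the line with value $x_\ell$ at $\ell$ and value $x_{\ell^+}$ at $\ell^+$. Its coefficients are integers, since $|\ell^+-\ell|\in\{1,m-1\}$. Its height is at most $m^2B$.

*Signatures.* For a word $x$, define the linear map
$$\phi_x(z)=(\langle z,x_2\rangle,\dots,\langle z,x_{m-1}\rangle).$$
All values $\phi_x(f(\ell))$ with $f\in\mathcal L$ and $0\le\ell<m$ lie in one set $\Sigma$ of size $2^{O(d)}$.

By Fact 1 there is a 2-system $(Y_s,P_s)_{s\in\Sigma}$ of density $\delta_0$ on a set $Y$ of size $2^{O(d\log d)}$. Let $h=\lceil\delta_0|Y|\rceil$, and name $h$ edges of each $P_s$ as $\{y_{s,i},y'_{s,i}\}$ for $0\le i<h$.

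*The system.* The points are the tuples $(\ell,f,y,y')\in\{0,\dots,m-1\}\times\mathcal L\times Y^2$. Their number is $n_d=2^{2d^2+O(d\log d)}$. Such a point belongs to $V_x$ if
$$y\in Y_{\phi_x(f(\ell))}\quad\text{and}\quad y'\in Y_{\phi_x(f(\ell^+))}.$$

Given a word $x$, a line $f\in\mathcal L_0$ and integers $0\le u,u'<h/m$, put
$$z_\ell=f(\ell)+x_\ell,\qquad s_\ell=\phi_x(z_\ell),\qquad i_\ell=u+\ell u'.$$
Include in $M_x$ the edge
$$\big\{\,(\ell,\ f+g_{x,\ell},\ y_{s_\ell,i_\ell},\ y'_{s_{\ell^+},i_{\ell^+}}):\ 0\le\ell<m\,\big\}.$$
The line $f+g_{x,\ell}$ takes the values $z_\ell$ and $z_{\ell^+}$ at $\ell$ and $\ell^+$, so this edge lies in $V_x$.

For fixed $x$, any one point of the edge determines $f$, then $i_\ell$ and $i_{\ell^+}$, and hence $u$ and $u'$. So the edges of $M_x$ are pairwise disjoint. Their number is at least $|\mathcal L_0|(h/m)^2\ge\delta n_d$, where $\delta=\delta_0^2e^{-2m^2}/m^3$.

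Suppose that this edge lies in $V_{\tilde x}$ for a word $\tilde x$. For each $\ell$, the point with index $\ell$ and its cyclic predecessor show that both $y_{s_\ell,i_\ell}$ and $y'_{s_\ell,i_\ell}$ lie in $Y_{\phi_{\tilde x}(z_\ell)}$. By the definition of a 2-system,
$$\phi_{\tilde x}(z_\ell)=s_\ell=\phi_x(z_\ell)\qquad\text{for all }\ell.$$
Since $x_\ell=z_\ell-\ell z_1+(\ell-1)z_0$, linearity gives $\langle x_\ell,\tilde x_\ell\rangle=\|x_\ell\|^2$ for all $\ell$. Therefore
$$\sum_\ell\|x_\ell-\tilde x_\ell\|^2=\sum_\ell\|\tilde x_\ell\|^2-\sum_\ell\|x_\ell\|^2=0,$$
and $\tilde x=x$. ∎

**Proof of Theorem 5, part 1.** Choose $r>m$ with $(m/2-1)/r<\gamma$, and take $\delta$ from Lemma 6. Given $k$, apply Theorem 4 with $n=n_d$ for the largest admissible $d$. Since $\log n_{d+1}/\log n_d\to1$, we have $n_d=k^{1/r-o(1)}$. The ratio is at least $k^{(m/2-1)(1-1/r)-o(1)}$. ∎

**Proof of Theorem 5, part 2.** Apply Lemma 5 with $q=3$, $r=4$ and $n=n_d$, where $n_d$ and $\delta$ come from the 3-uniform case of Lemma 6. Then $\tau$ is an absolute constant, $|W|\le n^{4+o(1)}$ and $t'\ge n^{3/2-o(1)}$. Let $H$ be a uniformly random $H_i$. Put
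$$s=\Big\lceil\frac{\log(16c)}{\log(1+\tau)}\Big\rceil,\qquad Q=3^s,\qquad G=\lceil1/\tau\rceil^s .$$
We prove the bound $k^{1/(3s)}$ for all $m\ge9Q^2G$. This suffices, since $s=O(\log(2c))$ with an absolute constant.

*Amplification.* Define edges on $W^j$ recursively. An edge of $W^{j+1}$ is a set $\bigcup_{w\in e}\{w\}\times e_w$, where $e$ is an edge of $W$ and each $e_w$ is an edge of $W^j$. The edges of $W^s$ have size at most $Q$.

In a cover of $W^{j+1}$, the points $w$ whose fibers cover $W^j$ must themselves form a cover of $W$. By (c) and induction, every cover of $W^s$ has at least $(1+\tau)^sk_0^s\ge16ck_0^s$ points.

Let $p_j$ be the largest probability that a given edge of $W^j$ is disjoint from $H^j$. Then $p_1\le1/t'$ and $p_{j+1}\le p_1+3p_j$. Hence $p_s\le Q/t'$.

*The placement.* Suppose that $k\ge2G^m|W|^s$, and put $b=\lfloor k/(2G^mk_0^s)\rfloor$. The contents are the triples $(z,w,i)\in[G]^m\times W^s\times[b]$. Cache $j$ holds $(z,w,i)$ if $z_j=1$ or $w\in H^s$. By (a), its size is at most
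$$bG^m\big(|W|^s/G+k_0^s\big)\le2bG^mk_0^s\le k.$$

*The batch.* Let $|\mathcal C|\le ck$, and note that $ck\le4cbG^mk_0^s$. Call $z$ *blocked* if the points $w$ with $\{z\}\times\{w\}\times[b]\subseteq\mathcal C$ form a cover of $W^s$. Each blocked $z$ accounts for at least $16cbk_0^s$ contents of $\mathcal C$. So at most a quarter of all $z$ are blocked.

Let $J$ be any set of at least $9QG$ caches. For uniform $z$, the number of $j\in J$ with $z_j=1$ is binomial with mean at least $9Q$. By Chebyshev's inequality it is at least $Q$ with probability more than $1/2$. Hence some unblocked $z$ has $z_j=1$ for at least $Q$ caches of $J$.

Write $m=\mu Q+\nu$ with $0\le\nu<Q$, so that $\mu\ge9QG$. Start with all caches unreserved, and repeat the following $\mu$ times.

1. Choose an unblocked $z$ with $z_j=1$ for at least $Q$ unreserved caches, and reserve $Q-1$ of these caches.
2. Choose an edge each of whose points $w$ has a content $(z,w,i)\notin\mathcal C$. Add one such content per point to the batch, repeating contents to make $Q$ requests.

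Finally, choose one more such $z$ and reserve $\nu$ of its caches. Add $\nu$ requests for a content outside $\mathcal C$ with first coordinate $z$. In total $m-\mu$ caches are reserved. Thus at least $\mu$ are unreserved at all times, and every step is possible.

Suppose that $H^s$ meets all $\mu$ chosen edges. Then each group of $Q$ requests includes one that every cache holds. Send these $\mu$ requests to the unreserved caches, and send all others to the caches reserved for them. The batch is served.

Lemma 1 now applies with $p=m/t'\ge\mu p_s$, and gives $\rho_m(k,c)\ge t'/(2m^2)$. We can take $n=k^{1/(4s)-o(1)}$. The ratio is then at least $k^{3/(8s)-o(1)}$, which exceeds $k^{1/(3s)}$ for large $k$. ∎

## IX. Conclusions

For deterministic algorithms and a fixed number $m\ge2$ of caches, extra memory gives a constant competitive ratio only when the memory factor exceeds $m$. Below that factor the ratio is superpolylogarithmic, and it is bounded above by an ordered Ruzsa–Szemerédi number. As the factor approaches $1$, the exponents of the caching problem and the extremal problem coincide.

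We have not determined the numerical value of this exponent, nor the exponent at a given intermediate memory factor. Our lower bounds also do not apply to randomized algorithms against an oblivious adversary.
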